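\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}

\title{Sample Complexity of Quantum Neural Networks with Bounded Total Angle from the Growth of Dynamical Lie Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quantum neural networks with $K$ generators of norm at most one, trainable angles of $\ell_1$ norm at most $\tau$, and at most $\tau$ fixed or data-encoding gates.
The depth and the number of qubits are unrestricted.
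We prove a generalization bound that depends on how fast the dynamical Lie algebra grows with the length of commutators.
For worst-case generators and $2\le K\le\tau^{\mathcal{O}(1)}$, we also prove a matching lower bound.
As $\tau\to\infty$, the sample complexity for a small excess risk $\varepsilon$ is $\tau R_K(\tau)^{1+o(1)}/\varepsilon^2$, where $R_K(\tau)=\min_{q\ge1}(\tau K^{q(q-1)})^{1/(2q-1)}$.
For fixed $K$, this equals $\tau\exp((1+o(1))\sqrt{\ln K\ln\tau})/\varepsilon^2$.
The same function determines, in the worst case, how many trainable parameters a randomized circuit over the same generators needs to reproduce such a network.
\end{abstract}

\section{Introduction}
Generalization bounds for quantum neural networks usually count the trainable gates \cite{caro2022,du2022}.
The dynamical Lie algebra (DLA) $\mathfrak{g}$ of the generators explains barren plateaus \cite{ragone2024} and overparameterization \cite{larocca2023}, and Ohno \cite{ohno2025} asked whether it also explains generalization.
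That work gave a bound of order $\sqrt{N_t\dim(\mathfrak{g})/M}$, up to logarithms, for $N_t$ trainable gates and $M$ samples.
It also proposed that the size of the rotations limits the number of trainable parameters.

Two difficulties remain.
A bound containing $N_t$ becomes vacuous under overparameterization, and $\dim(\mathfrak{g})$ is exponential in the number of qubits for almost all generators \cite{lloyd1995}.
For classical networks, the first difficulty is addressed by bounding the size of the weights \cite{bartlett1998}.
The corresponding quantity for a circuit is its total angle $\tau=\sum|\theta_{l,k}|$, with the generators normalized to have norm at most one.

In this study, we determine the worst-case sample complexity as a function of $\tau$ and the number $K$ of generators.
The relevant feature of the DLA is its growth.
Let $d_j$ be the dimension spanned by the commutators of length at most $j$, and define
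\begin{equation}\label{eq:rate}
 R(\tau)=\inf_{q\ge1}\left(\tau\,d_1^2\cdots d_{q-1}^2\right)^{\frac1{2q-1}},
 \qquad
 R_K(\tau)=\min_{q\ge1}\left(\tau K^{q(q-1)}\right)^{\frac1{2q-1}}.
\end{equation}
We always have $R\le R_K$.
For any fixed $\eta>0$, our results are as follows.
\begin{enumerate}
\item For every generator set, the generalization gap is at most $\sqrt{\tau R(\tau)^{1+\eta}/M}$, up to factors polylogarithmic in $K$ and $\tau$ (Theorem \ref{thm:upper}).
The circuit may contain up to $\tau$ arbitrary fixed gates, including data re-uploading gates \cite{perez2020}.
\item For every $K\ge2$ and all large $\tau$, there are generators for which every learning algorithm has worst-case excess risk $\Omega(\min\{1,\sqrt{\tau R_K(\tau)^{1-\eta}/M}\})$ (Theorem \ref{thm:lower}).
If $K$ exceeds a suitable power of $\log\tau$, then two-qubit Pauli generators, basis-state inputs and a single-qubit measurement suffice.
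\item The circuit can be replaced, to error $\varepsilon$, by a random circuit with $\mathcal{O}(\tau R_K(\tau/\varepsilon)^{1+\eta})$ trainable gates on average.
For worst-case generators, small $\varepsilon$ and large $\tau/\varepsilon$, at least $\tau R_K(\tau/\varepsilon)^{1-\eta}$ gates are necessary (Theorem \ref{thm:param}).
\end{enumerate}

Table \ref{tab:regimes} shows the resulting law.
Its exponent changes whenever $\log_K\tau$ passes a perfect square, and in the $q$-th regime the hard instances store their labels in commutators of length $q$.
Even with two generators, the sample complexity exceeds $\tau$ times any power of $\log\tau$.

\begin{table}[htb]
\centering
\caption{Values of $\tau R_K(\tau)$}\label{tab:regimes}
\vspace{5pt}
\begin{tabular}{cc}\hline
Range & $\tau R_K(\tau)$\\ \hline
$1\le\tau\le K$ & $\tau^2$\\
$K\le\tau\le K^4$ & $\tau^{4/3}K^{2/3}$\\
$K^4\le\tau\le K^9$ & $\tau^{6/5}K^{6/5}$\\
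$K^{(q-1)^2}\le\tau\le K^{q^2}$ & $\tau^{2q/(2q-1)}K^{q(q-1)/(2q-1)}$\\
$K$ fixed, $\tau\to\infty$ & $(1+o(1))\,\tau\exp\sqrt{\ln K\ln\tau}$\\ \hline
\end{tabular}
\end{table}

\section{Related work}
In this section, we compare our results with the closest earlier studies and credit the techniques that we use.

The bounds in \cite{caro2022,du2022,ohno2025,ohno2026} are based on covering numbers and grow with the number of trainable gates.
Hanson and Raginsky \cite{hanson2024} obtained Rademacher bounds for control systems from the Chen--Fliess series.
Their bounds do not count parameters, but for bilinear systems they are exponential in the evolution time.

Our circuits are evolutions under Hamiltonians whose coefficients may vary arbitrarily fast.
Poulin et al.\ \cite{poulin2011} showed that such evolutions have short circuits.
The qDRIFT method \cite{campbell2019,berry2020} uses $\mathcal{O}(\tau^2/\varepsilon)$ gates, which is the term $q=1$ of $\tau R_K(\tau/\varepsilon)$.
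Zlokapa et al.\ \cite{zlokapa2026} proved lower bounds that match composite qDRIFT.
Our formula also covers the regimes $q\ge2$, in which unrestricted switching between the generators makes longer commutators matter.
Concise representations of paths are studied in \cite{ferrucci2026}, and short-time commutator expansions lead to factors of the form $\exp(\tilde{\mathcal{O}}(\sqrt{\log}))$ in \cite{mackay2026}.
In our setting, expanding to one order on one time scale and covering in the operator norm gives $\tau\exp((2+o(1))\sqrt{\ln K\ln\tau})$ for fixed $K$.
We reach the optimal constant $1$ by using many time scales and sampling the remainder.

The recursion in our upper bound is in the spirit of the Solovay--Kitaev algorithm \cite{dawson2006}.
The sampling step is Maurey's method \cite{pisier1981}, and random corrections to product formulas appear in \cite{cho2024}.
Short unbiased descriptions and mutual information were used to prove generalization in \cite{daniely2019} and \cite{xu2017}, respectively.
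Our lower bound uses the order-raising compositions of Suzuki and Yoshida \cite{suzuki1990,yoshida1990}.

\section{Preliminaries}
Let $H_1,\dots,H_K$ be Hermitian matrices, not all zero, with $K\ge2$ and $\|H_k\|\le1$.
Here $\|\cdot\|$ is the operator norm, and we write $X_k=iH_k$.
For a string $w=k_1\cdots k_p$ of length $|w|=p$, put
\[
 X_w=X_{k_1}\cdots X_{k_p},\qquad [X_w]=\ad_{X_{k_1}}\cdots\ad_{X_{k_{p-1}}}(X_{k_p}).
\]

\begin{definition} (Words and hypothesis class)
A \emph{word} is a finite product of gates $e^{\theta X_k}$ with $\theta\in\mathbb{R}$.
Its \emph{angle} is the sum of the numbers $|\theta|$.
Let $\tau\ge1$.
Fix input states $\rho(x)$, an observable $O$ with $\|O\|\le1$, and $N_f\le\tau$ unitaries $u_1(x),\dots,u_{N_f}(x)$.
The class $\mathcal{H}_\tau$ consists of the functions
\begin{equation}\label{eq:model}
 h_U(x)=\Tr[U^\dagger OU\rho(x)],\qquad U=U_{N_f}u_{N_f}(x)\cdots U_1u_1(x)U_0,
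\end{equation}
where the $U_i$ are words whose angles sum to at most $\tau$.
\end{definition}
For $N_f=0$, this is the layered ansatz $\prod_{l=1}^L\prod_{k=1}^K e^{i\theta_{l,k}H_k}$ with $\|\theta\|_1\le\tau$ and arbitrary $L$.

\begin{definition} (Growth of the DLA)
Let $\mathfrak{g}_p={\rm span}_{\mathbb{R}}\{[X_w]:|w|=p\}$.
The DLA is $\mathfrak{g}=\sum_p\mathfrak{g}_p$, and its \emph{growth} is the sequence $d_j=\dim(\mathfrak{g}_1+\dots+\mathfrak{g}_j)$.
\end{definition}
Witt's formula \cite{reutenauer1993} gives $\dim(\mathfrak{g}_p)\le K^p/p$, and hence $d_j\le K^j$.
Thus, the quantities in Eq.~(\ref{eq:rate}) satisfy $1\le R(\tau)\le R_K(\tau)\le\tau$.
As a function of $t=\log_K\tau$, the number $\log_KR_K(\tau)$ is the piecewise linear interpolation of $\sqrt t$ at the perfect squares.
This gives Table \ref{tab:regimes}.
Since $R_K\ge R_2$, every fixed power of $\ln\tau$ is $R_K(\tau)^{o(1)}$ as $\tau\to\infty$, uniformly in $K$.

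\begin{definition} (Rademacher complexity)
For inputs $x_1,\dots,x_M$ and independent uniform signs $\xi_i$, we define
$\mathcal{R}(\mathcal{H})=\E\sup_{h\in\mathcal{H}}\frac1M\sum_i\xi_ih(x_i)$.
\end{definition}
The expected and empirical risks are denoted by $\mathcal{L}$ and $\hat{\mathcal{L}}$.
Throughout, $0<\eta\le1$, and $C_\eta$ denotes constants that depend only on $\eta$.

\section{Methods}
In this section, we show that every word of small angle is a short word times a small remainder.
We then derive the generalization bound by sampling the remainder.

\subsection{Useful lemmas}
\begin{lemma}\label{lem:info}
Let $\xi_1,\dots,\xi_M$ be independent uniform signs, let $\Xi$ be a random variable, and let $f_i(\Xi)$ be real with $\E f_i(\Xi)^2\le v$.
Then
\[
 \E\,\frac1M\sum_i\xi_if_i(\Xi)\le\sqrt{\frac{2v\,I(\xi;\Xi)}{M}},
\]
where $I$ is the mutual information in nats.
\end{lemma}
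\begin{proof}
Put $m_i=\E[\xi_i\mid\Xi]$.
Pinsker's inequality gives $\E m_i^2\le2I(\xi_i;\Xi)$, and independence gives $\sum_iI(\xi_i;\Xi)\le I(\xi;\Xi)$.
Now apply the Cauchy--Schwarz inequality to $\sum_i\E[m_if_i(\Xi)]$.
\end{proof}

For a word $W$, let $W(z)$ be obtained by multiplying all of its angles by $z$.
By the Baker--Campbell--Hausdorff formula, the formal series $\log W(z)$ has the form $Y=\sum_{p\ge1}Y_pz^p$ with $Y_p\in\mathfrak{g}_p$.
For any series of this form, let $|Y_p|$ be the least $\ell_1$ norm of the coefficients in an expansion of $Y_p$ into arbitrarily bracketed commutators of $p$ generators.
Put $|Y|=\sum_p|Y_p|$, so that $|[Y,Y']|\le|Y||Y'|$.
By the Dynkin--Specht--Wever theorem \cite{reutenauer1993},
\begin{equation}\label{eq:dsw}
 Y_p=\sum_{|w|=p}a_w[X_w]\quad\text{with}\quad\sum_w|a_w|\le2^p|Y_p|.
\end{equation}
We write $\pi_j$ for truncation to degrees at most $j$.

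\begin{lemma}\label{lem:bch}
If $\sum_i|Y_i|\le1/10$ and $\sum_i|Y_i'|\le1/10$, then
\begin{align}
 \Big|\log\prod_ie^{Y_i}-\sum_iY_i\Big|&\le\Big(\sum_i|Y_i|\Big)^2,\label{eq:bch1}\\
 \Big|\log\prod_ie^{Y_i}-\log\prod_ie^{Y_i'}\Big|&\le2\sum_i|Y_i-Y_i'|.\label{eq:bch2}
\end{align}
\end{lemma}
\begin{proof}
Write $-\ln(2-e^t)=\sum_pb_pt^p$ and $\varphi(t)=\sum_pb_pt^p/p$.
Dynkin's form of the Baker--Campbell--Hausdorff series is bounded term by term by $\varphi(\sum_i|Y_i|)$.
For $0\le t\le1/10$, we have $\varphi(t)-t\le t^2$ and $\varphi'(t)\le2$.
The first estimate gives Eq.~(\ref{eq:bch1}).
The second gives Eq.~(\ref{eq:bch2}) by differentiation along the segment from $(Y_i)$ to $(Y_i')$.
\end{proof}

An \emph{atom} of length $r$ is a series
$A=e^{z\ad_{X_{k_1}}}\cdots e^{z\ad_{X_{k_r}}}(zX_k)$.
It satisfies $|A|\le e^r$.
Since an atom is a conjugate of a generator, $e^{cA}$ is a word with $2r+1$ gates for every real $c$.

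\begin{lemma}\label{lem:correct}
Let $j\ge1$, $0<\delta<1$ and $|E|\le\lambda\le100^{-2j}$.
Then $e^E=Ve^{E'}$, where
\[
 |E'|\le100^j\lambda,\qquad|\pi_jE'|\le\delta,
\]
and $V$ is a product of at most $jd_j\log_2(1/\delta)$ factors $e^{cA}$.
In each factor, $A$ is an atom of length less than $j$, and $c\in[-1,1]$ is a multiple of $\delta/(4jd_je^j)$.
\end{lemma}
\begin{proof}
We first expand $Y=\pi_jE$ into atoms.
Start from Eq.~(\ref{eq:dsw}) and substitute $z\ad_{X_k}=\log(1+\Delta_k)$, where $\Delta_k=e^{z\ad_{X_k}}-1$.
Each $\Delta_k$ raises the degree, so only products of fewer than $j$ of these operators survive $\pi_j$.
For one commutator of length $p$, the absolute coefficients of these products sum to at most $2^j(\ln2)^{p-1}\le2^j$.
This follows by evaluating $(-\ln(1-t))^{p-1}$ at $t=1/2$.
Each product expands into at most $2^j$ atoms.
Hence
\[
 Y=\pi_j\sum_\alpha c_\alpha A_\alpha,\qquad\sum_\alpha|c_\alpha|\le8^j|Y|,\qquad\sum_\alpha|c_\alpha A_\alpha|\le22^j|Y|.
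\]
The range of $\pi_j$ has dimension at most $jd_j$.
By taking a basic solution that minimizes $\sum|c_\alpha|$, we may assume that at most $jd_j$ coefficients are nonzero.

If $|Y|\le\delta$, we stop.
Otherwise, we round the $c_\alpha$ toward zero on the stated grid, which changes $\sum c_\alpha A_\alpha$ by at most $\delta/4$.
Put $V_1=\prod_\alpha e^{c_\alpha A_\alpha}$ and $E_1=\log(V_1^{-1}e^E)$.
Since $\pi_jE_1=\pi_j\log(V_1^{-1}e^Y)$, Eq.~(\ref{eq:bch1}) gives
\[
 |\pi_jE_1|\le\delta/4+(23^j|Y|)^2\le|Y|/2.
\]
This step used only the smallness of $\pi_jE$, so it can be repeated.
It stops after at most $\log_2(1/\delta)$ rounds.
The norms $|cA|$ over all rounds sum to at most $2\cdot22^j\lambda$.
Thus, Eq.~(\ref{eq:bch2}) gives $|E'|\le2(1+2\cdot22^j)\lambda\le100^j\lambda$.
\end{proof}

\subsection{Short descriptions of quantum circuits}
For $\tau\ge1$, we put $J=\lceil\log_22\tau\rceil$ and
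\begin{equation}\label{eq:Q}
 Q(\tau)=C_\eta J^{C_\eta}R(\tau)^{1+\eta},\qquad\varrho(\tau)=\min\left\{1,2\sqrt{R(\tau)/\tau}\right\},
\end{equation}
with a sufficiently large $C_\eta$.

\begin{lemma}\label{lem:short}
There is a list of at most $(2K)^{Q(\tau)}$ words, each with at most $Q(\tau)$ gates, with the following property.
Every word $U$ of angle at most $10^{-6}$ satisfies $U=We^E$ for some $W$ in the list, where
\[
 E=\sum_wa_w[X_w],\qquad\sum_w4^{|w|}|a_w|\le\varrho(\tau).
\]
\end{lemma}
\begin{proof}
Write $R=R(\tau)$.
We first show that
\begin{equation}\label{eq:prod}
 \prod_{j=1}^J\min\left\{1,\frac{d_j}{4R}\right\}\le\varrho(\tau).
\end{equation}
If $d_J\le2R$, the product is at most $2^{-J}\le1/(2\tau)$.
Otherwise, choose $q$ with $(2R)^{2q-1}\ge\tau d_1^2\cdots d_{q-1}^2$.
Then the product is at most $\prod_{j\ge1}\min\{1,d_j/2R\}\le\prod_{j<q}(d_j/2R)\le\sqrt{2R/\tau}$.

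Fix $B=2^\kappa$ with an integer $\kappa\ge36$ such that $400/B\le B^{-1/(1+\eta)}$.
Let $\Lambda$ be the least integer with $B^{\Lambda-1}\ge J^\kappa(4R)^{1+\eta}$.
Define
\[
 j_l=\#\{1\le j\le J:j^\kappa d_j\le B^l\},\qquad
 \lambda_0=10^{-4},\qquad\lambda_{l+1}=(400/B)^{j_l}\lambda_l,
\]
and let $\delta=\lambda_0B^{-J\Lambda}$.
We have $j_0\le1$ and $j_{l+1}\le2j_l+1$, because doubling $j$ multiplies $j^\kappa d_j$ by at least $B$.
Since $400/B\le100^{-4}$, it follows that $\lambda_l\le100^{-2j_l}$ for every $l$.

We prove the following statement by induction on $l\le\Lambda$.
Every word $U$ of angle at most $\lambda_0/2$ satisfies $U(z)=W(z)e^E$ with $|E|\le\lambda_l$, where $W$ is a product of at most $lB^l\log_2(1/\delta)$ rescaled factors from Lemma \ref{lem:correct}.
For $l=0$, take $W=1$ and use Eq.~(\ref{eq:bch2}).
If $j_l=0$, the step from $l$ to $l+1$ is trivial.

Suppose that $j=j_l\ge1$.
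Cut $U$ into $B$ consecutive words $U_i$ of equal angle, splitting gates if necessary.
Apply the induction hypothesis and then Lemma \ref{lem:correct} to $U_i(Bz)$, and replace $z$ by $z/B$.
This gives $U_i(z)=W_i(z)e^{E_i}$ with
\[
 |E_i|\le100^j\lambda_lB^{-j-1}+\delta/B\le2(100/B)^j\lambda_l/B.
\]
Put $W=\prod_iW_i=\prod_iU_ie^{-E_i}$.
The product $W^{-1}U$ would equal $1$ if all $E_i$ were zero.
Hence Eq.~(\ref{eq:bch2}) gives $|\log(W^{-1}U)|\le2\sum_i|E_i|\le\lambda_{l+1}$.
The bound on the number of factors follows from $jd_j\le B^l$.
This completes the induction.

Each $j\le J$ is counted in at least $\log_B((4R)^{1+\eta}/d_j)$ of the numbers $j_0,\dots,j_{\Lambda-1}$.
By the choice of $B$ and Eq.~(\ref{eq:prod}),
\[
 \lambda_\Lambda\le\prod_{j=1}^J\min\left\{1,\frac{d_j}{(4R)^{1+\eta}}\right\}^{1/(1+\eta)}\le\varrho(\tau).
\]
For a word $U$ of angle at most $10^{-6}$, apply the statement with $l=\Lambda$ to $U(8z)$ and set $z=1/8$.
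The formal identity holds at this point, because $E$ converges for $|z|\le1/2$.
Eq.~(\ref{eq:dsw}) then gives the bound on the $a_w$.

Finally, $\Lambda\le C_\eta J$, $\log_2(1/\delta)\le C_\eta J^2$ and $B^\Lambda\le C_\eta J^\kappa R^{1+\eta}$.
Each factor has at most $2J$ gates.
It is specified by its level, at most $J$ generator indices and a grid point, which take at most $C_\eta J^2\ln(2K)$ bits.
This proves the bounds on the list.
\end{proof}

\subsection{Main result: Generalization bound from the growth of the DLA}
\begin{theorem}\label{thm:upper}
For every generator set, every class $\mathcal{H}_\tau$ and all inputs $x_1,\dots,x_M$,
\begin{equation}\label{eq:main}
 \mathcal{R}(\mathcal{H}_\tau)\le\mathcal{B}:=C_\eta\sqrt{\frac{\tau R(\tau)^{1+\eta}\,(\log_22\tau)^{C_\eta}\ln(2K)}{M}}.
\end{equation}
If the loss takes values in $[0,1]$ and is $1$-Lipschitz in the prediction, then with probability at least $1-\delta$, every $h\in\mathcal{H}_\tau$ satisfies
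\[
 \mathcal{L}(h)-\hat{\mathcal{L}}(h)\le2\mathcal{B}+\sqrt{\frac{\ln(1/\delta)}{2M}}.
\]
\end{theorem}
\begin{proof}
Cut the trainable part of a circuit into $T=\lceil(10^6+2)\tau\rceil$ words of angle at most $10^{-6}$, so that the fixed gates lie between words.
Some words may be empty.
Write each word as $We^E$ by Lemma \ref{lem:short}, and put $\varrho=\varrho(\tau)$.
Expanding the commutators and the exponential gives
\[
 e^E=1+\sum_{|w|\ge1}b_wX_w,\qquad\sum_w2^{|w|}|b_w|\le e^\varrho-1\le2\varrho.
\]
Draw the string $w$ with probability $|b_w|/(2\varrho)$, and put $A=2\varrho\sgn(b_w)X_w$.
With the remaining probability, draw the empty string and put $A=0$.
The string has mean length at most one, so its entropy is $\mathcal{O}(\ln2K)$.

Let $S=\lceil16R(\tau)T/\tau\rceil$, and replace the word by $\hat W=W(1+\frac1S\sum_{s=1}^SA_s)$ with independent copies $A_s$.
Then $\E\hat W=We^E$, and for every vector $\psi$,
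\[
 \E\|\hat W\psi\|^2\le(1+4\varrho^2/S)\|\psi\|^2\le(1+1/T)\|\psi\|^2.
\]
Doing this independently for all words gives a random matrix $\hat U$ with $\E\hat U=U$ and $\E\Tr[\hat U\rho(x)\hat U^\dagger]\le e$ for every $x$.
With an independent copy $\hat U'$, put
\[
 \hat h(x)={\rm Re}\Tr[\hat U^\dagger O\hat U'\rho(x)].
\]
Then $\E\hat h(x)=h_U(x)$, and the Cauchy--Schwarz inequality gives $\E\hat h(x)^2\le e^2$.

Now choose, for each sign vector $\xi$, a circuit that attains the supremum in $\mathcal{R}(\mathcal{H}_\tau)$ up to an arbitrarily small error.
Let $\Xi$ record its words $W$, the positions of the fixed gates and all sampled strings.
Then $\hat h$ is a function of $\Xi$.
The entropy of $\Xi$, and hence $I(\xi;\Xi)$, is $\mathcal{O}(T(Q(\tau)+S)\ln2K)$.
Lemma \ref{lem:info} with $f_i=\hat h(x_i)$ proves Eq.~(\ref{eq:main}).
The second assertion follows from the Rademacher generalization bound and the contraction lemma \cite{mohri2018}.
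\end{proof}

\section{Lower bound}
In this section, we construct networks that correlate with about $\tau R_K(\tau)$ random labels.
The Pauli matrices on qubit $j$ are denoted by $\sigma_j^x$ and $\sigma_j^z$.

\subsection{Fitting random labels}
\begin{proposition}\label{prop:fit}
Let $K\ge2$ and $\tau\ge C_\eta$.
There are $K$ generators on at most $3\log_2\tau$ qubits, an observable, and $D\ge\tau R_K(\tau)^{1-\eta}$ computational basis states on which
\[
 \mathcal{R}(\mathcal{H}_\tau)\ge1/120.
\]
No fixed gates are used.
If $K\ge(\log_2\tau)^{C_\eta}$, one can instead use $K+1$ qubits, generators $H_j\in\{\sigma_j^z\sigma_0^z,\sigma_j^z\sigma_0^x\}$ and an observable on qubit $0$.
\end{proposition}
\begin{proof}
We may assume $\eta\le1/20$.
It suffices to obtain $D\ge\tau R^{1-14\eta}$ with $R=R_K(\tau)$, and then to rename $\eta$.
Let $n$ be the largest power of two with $n^{1+13\eta}\le R$.
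As $\tau\to\infty$, we have $n\to\infty$ uniformly in $K$, so we may assume that $n$ is large.
In this proof, $C$ denotes constants that depend only on $\eta$.

The plan is to store $n$ signs in the commutators of one short word.
We concatenate almost $\tau$ such words, and each input reads one coefficient of an orthogonal transform of all the stored signs.

\medskip\noindent
{\bf Alphabet construction.}
We choose an integer $b\ge1$ and a power of two $k$ such that
\begin{equation}\label{eq:k}
 k\ge\max\{K^{b(1-\eta)},4^{1/\eta}\},\qquad K^{b-1}\le C.
\end{equation}
We also choose homogeneous Lie polynomials $P_1,\dots,P_{2k}$ of degree $b$ in $K$ free letters, and strings $w_1,\dots,w_{2k}$ of length $b$, with two properties.
First, the coefficient of $w_i$ in $P_j$ is $\delta_{ij}$.
Second, $w_1,\dots,w_k$ do not end with the letter $1$, and $w_{k+1},\dots,w_{2k}$ do not begin with it.

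If $K$ exceeds a large constant, take $b=1$, let $k$ be the largest power of two with $2k\le K-1$, and use the letters $2,\dots,2k+1$.
Otherwise, take a large constant $b\ge2$.
Let $2k$ be the largest power of two not exceeding the dimension of the degree-$b$ part of the free Lie algebra.
This dimension is asymptotic to $K^b/b$, which gives Eq.~(\ref{eq:k}).
A Lie polynomial is determined by its coefficients on Lyndon strings \cite[Chapter 5]{reutenauer1993}.
If $1$ is declared the largest letter, no Lyndon string of length $b$ begins with it.
Reversal changes a homogeneous Lie polynomial only by a sign, so the strings not ending with $1$ also determine it.
Choose $k$ independent coefficient functionals of the latter kind, extend them by $k$ of the former kind, and take dual polynomials.

Products of iterated group commutators give words $G_i$ of angle at most $C$ such that $G_i(z)=1+z^bP_i+\mathcal{O}(z^{b+1})$ for all generators.
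For $b=1$, these words are single gates.
By the Schwarz lemma, $\|G_i(z)^{\pm1}-1\|\le C|z|^b$ for complex $|z|\le1$.

\medskip\noindent
{\bf Word construction.}
Write $n=k_1\cdots k_m$ with $2\le k_1\le k$ and $k_2=\dots=k_m=k$.
Put
\[
 q=bm,\qquad n_l=k_1\cdots k_l,\qquad s_l=n^{-2\eta}/n_l,\qquad a=\prod_{l=1}^ms_l^b.
\]
Let $\mathcal{J}=\prod_l\{1,\dots,k_l\}$ and $c\in\{\pm1\}^{\mathcal{J}}$.
For a tuple $\mathbf{j}$ of length $l-1$, define recursively
\[
 W_{\mathbf{j}}(z)=\prod_{i=1}^{k_m}G_i(s_mz)^{c_{\mathbf{j}i}}\quad(l=m),\qquad
 W_{\mathbf{j}}(z)=\prod_{i=1}^{k_l}[\![G_{k+i}(s_lz),W_{\mathbf{j}i}(z)]\!]\quad(l<m),
\]
where $[\![G,W]\!]=GWG^{-1}W^{-1}$.
Let $W^c$ be the word of the empty tuple.
Since $4^{m-1}\le n^\eta$, its angle is at most $C\sum_l2^ln_ls_l\le1$.
Moreover, $W^c(z)=1+z^qY_c+\mathcal{O}(z^{q+1})$, where
\[
 Y_c=a\sum_{\mathbf{j}\in\mathcal{J}}c_{\mathbf{j}}\,[P_{k+j_1},[\cdots[P_{k+j_{m-1}},P_{j_m}]\cdots]].
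\]
If $\|G^{-1}\|,\|W^{-1}\|\le2$, then $\|[\![G,W]\!]^{\pm1}-1\|\le8\|G-1\|\|W-1\|$.
Each number $Ck_ls_l^b$ is at most $Cn^{-2\eta}$.
Induction over the levels therefore gives, for complex $|z|\le1$,
\begin{equation}\label{eq:tree}
 \|W^c(z)^{\pm1}-1\|\le\zeta:=\prod_l(Ck_ls_l^b)=C^mna=o(1).
\end{equation}
In particular, $\|Y_c\|\le\zeta$.

\medskip\noindent
{\bf Generator construction.}
Let $\mathsf{H}^{(l)}$ be a Hadamard matrix of order $k_l$, and let $\mathsf{H}=\bigotimes_l\mathsf{H}^{(l)}$.
For $\alpha\in\mathcal{J}$, we build a directed graph through vertices $v_m,\dots,v_0$.
Join $v_l$ to $v_{l-1}$ by $k_l$ internally disjoint paths of length $b$.
The edges of the $i$-th path are labeled by the letters of $w_i$ if $l=m$, and of $w_{k+i}$ if $l<m$, read from right to left.
Its first edge has weight $\mathsf{H}^{(l)}_{\alpha_li}$, and its other edges have weight $1$.
The graph has at most $Cm$ vertices, and each vertex meets at most $C$ edges with a given label.
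We write $\ket0$ and $\ket1$ for the basis vectors of $v_m$ and $v_0$.

Let $B_p$ be the matrix that moves forward along the edges labeled $p$, with their weights.
Put $A_p=\gamma(B_p-B_p^{\sf T})$, where the constant $\gamma>0$ is chosen so that $\|A_p\|\le1/4$.
No edge labeled $1$ meets $v_m$ or $v_0$; here we use that $m\ge2$ when $b\ge2$.
Let $\ell=\lceil\ln^2n\rceil$.
For $\nu\in[\pi-\ell^{-1/2},\pi]$, define
\begin{equation}\label{eq:gens}
 X_1=A_1+\frac{i\nu}4(\ket1\bra1-\ket0\bra0),\qquad X_p=A_p\quad(p\ne1).
\end{equation}
A product of $q$ of these matrices connects $\ket0$ to $\ket1$ only through forward steps.
In each commutator of $Y_c$, exactly one product ends with $P_{j_m}$.
The duality of the $w_i$ and $P_j$ therefore gives
\begin{equation}\label{eq:read}
 \bra1Y_c\ket0=\gamma^qa\,(\mathsf{H}c)_\alpha.
\end{equation}

\medskip\noindent
{\bf Removal of unwanted terms.}
We first suppress the other matrix entries of $Y_c$.
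The gate $\Omega=e^{2X_1}$ has eigenphases $\nu/2$ on $\ket1$ and $-\nu/2$ on $\ket0$.
Its remaining eigenphases lie in $[-1/2,1/2]$.
Hence all eigenphase differences, except those between $\ket0$ and $\ket1$, have modulus at most $2\pi/3$.
Write
\[
 \phi(\omega)=\sin^{2\ell}(\omega/2)=\sum_{|p|\le\ell}\phi_pe^{ip\omega}.
\]
The $\phi_p$ are real, and $\sum_p|\phi_p|=1$.
We have $\phi(\nu)\ge3/4$, and $\phi(\omega)\le(3/4)^\ell$ for $|\omega|\le2\pi/3$.
Put $\Sigma=\ket1\bra0-\ket0\bra1$ and $\tilde Y_c=\sum_p\phi_p\Omega^pY_c\Omega^{-p}$.
Estimating the Frobenius norm in an eigenbasis of $\Omega$, we obtain
\begin{equation}\label{eq:filter}
 \|\tilde Y_c-\phi(\nu)\gamma^qa(\mathsf{H}c)_\alpha\Sigma\|\le\sqrt{Cm}\,(3/4)^\ell\zeta.
\end{equation}

Next, we suppress the higher powers of $z$.
Define
\[
 V_0(z)=\prod_{|p|\le\ell}\Omega^p\,W^c(|\phi_p|^{1/q}z)^{\sgn\phi_p}\,\Omega^{-p},\qquad
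 V_i(z)=V_{i-1}(2^{-1/(q+i)}z)^2\,V_{i-1}(z)^{-1},
\]
where $\Omega$ is not scaled by $z$.
We claim that
\[
 \log V_i(z)=\chi_iz^q\tilde Y_c+\mathcal{O}(z^{q+i+1}),\qquad
 \chi_i=\prod_{p=1}^i(2^{p/(q+p)}-1)\ge\left(\frac{\ln2}{q+1}\right)^i.
\]
This is clear for $i=0$.
In step $i$, the leading terms of the three factors commute, so all commutators of their logarithms are $\mathcal{O}(z^{2q+i})$.
The terms of degree $q+i$ cancel, which proves the claim.

Fix an integer $r$.
Eq.~(\ref{eq:tree}) and the Schwarz lemma give $\|V_r(z)-1\|\le e^{3^r\zeta}-1$ for $|z|\le1$.
By Cauchy's estimate, for $0<\beta\le n^{-\eta}$ and large $n$,
\begin{equation}\label{eq:order}
 \|\log V_r(\beta)-\chi_r\beta^q\tilde Y_c\|\le4\cdot3^r\zeta\beta^{q+r+1}.
\end{equation}
Put $y=\chi_r(\beta\gamma)^qa\sqrt n$.
Since $q\le C\ln n$, we have $\chi_r\beta^q\zeta/y=C^m\gamma^{-q}\sqrt n\le n^{C_1}$, where $C_1$ depends on $\eta$ but not on $r$.
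We take $r=\lceil(C_1+1)/\eta\rceil$.
Then $1/\chi_r$ is bounded by a power of $\ln n$.
By Eqs.~(\ref{eq:filter}) and (\ref{eq:order}), the word $V^c=V_r(\beta)$ satisfies
\begin{equation}\label{eq:block}
 \left\|\log V^c-y\,\phi(\nu)\,n^{-1/2}(\mathsf{H}c)_\alpha\,\Sigma\right\|\le y/20.
\end{equation}
Its angle is at most $C\ell^2$, and its gate sequence does not depend on $\alpha$ or $\nu$.
We keep this definition for one vector in each pair $\{c,-c\}$ and set $V^{-c}=(V^c)^{-1}$.
Eq.~(\ref{eq:block}) remains valid, and $\log V^c$ is now odd in $c$.

\medskip\noindent
{\bf Choice of the amplitude.}
Let $N$ be the largest power of two with $N\le\tau/(C_2\ell^2)$, where $C_2$ is a sufficiently large constant.
We show that $\beta\le n^{-\eta}$ can be chosen so that
\begin{equation}\label{eq:mu}
 \mu:=y\sqrt N=1/40.
\end{equation}
At $\beta=n^{-\eta}$, we have $y^{-2}=\chi_r^{-2}n^{-1}\prod_l(n^{3\eta}n_l/\gamma)^{2b}$.
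Put $i=m-l$, so that $n_l=n/k^i$.
For $bi\le j<b(i+1)$, Eq.~(\ref{eq:k}) and $k^i\le n$ give $K^j\le Ck^in^{2\eta}$.
Thus $n^{3\eta}n_l/\gamma\le n'/K^j$, where $n'=n^{1+6\eta}\le Rn^{-7\eta}$.
Multiplying over $j=0,\dots,q-1$ and using $R^{2q-1}\le\tau K^{q(q-1)}$, we find
\[
 y^{-2}\le\chi_r^{-2}\,n^{6\eta}\,\frac{(n')^{2q-1}}{K^{q(q-1)}}\le\chi_r^{-2}n^{-\eta}\tau\le N.
\]
Decreasing $\beta$ continuously gives Eq.~(\ref{eq:mu}).

\medskip\noindent
{\bf Data construction.}
Let $\Theta$ be the set of the $N$ odd multiples of $\pi/N$ in $(-\pi,\pi)$.
Since $\sqrt\ell\ge2\pi$, each $\omega\in\Theta$ has an admissible $\nu$ with $\ell\nu\equiv\omega\pmod{2\pi}$.
We take the direct sum of the generators in Eq.~(\ref{eq:gens}) over all $x=(\alpha,\omega)\in\mathcal{J}\times\Theta$.
The input $x$ is the state $\ket0$ of its summand.
In each summand, the observable is
\[
 O=e^{-i\pi/4}\ket0\bra1+e^{i\pi/4}\ket1\bra0.
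\]
There are $D=nN\ge\tau R^{1-14\eta}$ inputs.
The total dimension is at most $C\tau^2\ln\tau$, and we pad it with zeros to a power of two.

For independent uniform $c_0,\dots,c_{N-1}\in\{\pm1\}^{\mathcal{J}}$, consider the word
\[
 U=e^{Z_{N-1}}\cdots e^{Z_0},\qquad Z_t=\Omega^{\ell t}(\log V^{c_t})\Omega^{-\ell t}.
\]
After adjacent powers of $\Omega$ are merged, its angle is at most $N(C\ell^2+4\ell)\le\tau$.
The $D\times D$ matrix
\[
 \mathsf{F}_{(\alpha,\omega),(\mathbf{j},t)}=\sqrt{2/D}\;\mathsf{H}_{\alpha\mathbf{j}}\cos(\omega t-\pi/4)
\]
is orthogonal, because $\Theta$ is equally spaced and symmetric about zero.
Write $\mathbf{c}=(c_0,\dots,c_{N-1})$.

Fix an input $x$ and work in its summand.
The $Z_t$ are independent, centered and skew-Hermitian, and Eq.~(\ref{eq:block}) gives $\E\|Z_t\|^2\le2y^2$.
Hence $\|\E e^{Z_t}-1\|\le y^2$.
By unitarity, the vectors $\psi_t=(e^{Z_{t-1}}\cdots e^{Z_0}-1)\ket0$ satisfy $\E\|\psi_t\|^2\le2\mu^2$.
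We also have
\[
 \psi_N=\sum_tZ_t\ket0+\sum_t(e^{Z_t}-1-Z_t)(\ket0+\psi_t)+\sum_tZ_t\psi_t.
\]
The second sum has expected norm at most $\mu^2$.
The third is a sum of martingale differences and has $L^2$ norm at most $2\mu^2$.
Now $h_U(x)=2\,{\rm Re}\bra0O\ket{\psi_N}+\bra{\psi_N}O\ket{\psi_N}$.
By Eq.~(\ref{eq:block}), the first sum contributes $\sqrt2\mu\phi(\nu)(\mathsf{F}\mathbf{c})_x$ to the linear term, plus $N$ independent centered errors of size at most $y/10$.
Therefore,
\begin{equation}\label{eq:linear}
 \E\left|h_U(x)-\sqrt2\,\mu\,\phi(\nu)(\mathsf{F}\mathbf{c})_x\right|\le\mu/10+8\mu^2=0.3\mu.
\end{equation}

Finally, let $\mathbf{g}$ be a standard Gaussian vector in $\mathbb{R}^D$, and put $\mathbf{c}=\sgn\mathbf{g}$ and $\xi=\sgn(\mathsf{F}\mathbf{g})$.
Each of them is a uniform sign vector.
The formula for the correlation of Gaussian signs gives
\[
 \E\,\xi_x(\mathsf{F}\mathbf{c})_x=\frac2\pi\sum_{x'}\mathsf{F}_{xx'}\arcsin\mathsf{F}_{xx'}\ge\frac2\pi.
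\]
Together with Eq.~(\ref{eq:linear}), this yields
\[
 \mathcal{R}(\mathcal{H}_\tau)\ge\frac1D\sum_x\E\,\xi_xh_U(x)\ge\left(\frac{3\sqrt2}{2\pi}-0.3\right)\mu>\frac1{120}.
\]

\medskip\noindent
{\bf Two-qubit Pauli generators.}
Suppose that $K\ge(\log_2\tau)^{2/\eta}$.
Take $b=1$, and let $k$ be the largest power of two with $k\le K/(2\log_2\tau)$.
Then Eq.~(\ref{eq:k}) holds and $mk\le K/2$, so each level of $W^c$ can use its own generators.
At level $l$, we use $\sigma^z_{l,i}\sigma_0^z$ if $l<m$ and $\sigma^z_{m,i}\sigma_0^x$ if $l=m$, with one control qubit for each pair $(l,i)$.
The input sets $\sigma^z_{l,i}=\mathsf{H}^{(l)}_{\alpha_li}$ and puts qubit $0$ in $\ket0$.
After a fixed phase is absorbed into $\ket1$, we have exactly $Y_c=2^{m-1}a(\mathsf{H}c)_\alpha\Sigma$ on qubit $0$.
Thus, we may take $\gamma^q=2^{m-1}$, $V_0=W^c$ and $\phi=1$.

With $\log_2N\le K/2$ further control qubits, replace $\Omega^\ell$ by
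$\prod_{p=1}^{\log_2N}\exp(i\pi2^{-p-1}\sigma_p^z\sigma_0^z)$.
This word has angle at most $\pi/2$, and the basis states of these qubits realize exactly the frequencies in $\Theta$.
The rest of the proof is unchanged, and any remaining generators are unused.
\end{proof}

\subsection{Excess risk and generalization gap}
We use labels $\mathtt{y}\in\{\pm1\}$ and the loss $(1-\mathtt{y}h(x))/2$.
This is the error probability of one measurement with the effects $(1\pm O)/2$.

\begin{theorem}\label{thm:lower}
Let $K\ge2$ and $\tau\ge C_\eta$, and let $\mathcal{H}_\tau$ be either class in Proposition \ref{prop:fit}.
Consider any algorithm that maps $M$ samples to a function $\hat h$ with values in $[-1,1]$.
There is a data distribution for which
\[
 \E\,\mathcal{L}(\hat h)-\inf_{h\in\mathcal{H}_\tau}\mathcal{L}(h)\ge c_0\min\left\{1,\sqrt{\frac{\tau R_K(\tau)^{1-\eta}}{M}}\right\},
\]
where $c_0>0$ is an absolute constant.
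For some distribution, the same lower bound holds for $\E\sup_{h\in\mathcal{H}_\tau}(\mathcal{L}(h)-\hat{\mathcal{L}}(h))$.
\end{theorem}
\begin{proof}
Draw $\xi\in\{\pm1\}^D$ uniformly.
Let $x$ be uniform on the $D$ inputs, and let $\E[\mathtt{y}\mid x]=\lambda\xi_x$, where $\lambda=\min\{1,\sqrt{D/M}/360\}$.
Then
\[
 \mathcal{L}(h)=\frac12-\frac{\lambda}{2D}\sum_x\xi_xh(x).
\]
By Proposition \ref{prop:fit}, the best risk in $\mathcal{H}_\tau$ has mean at most $1/2-\lambda/240$.
One sample has relative entropy at most $\lambda^2$ with respect to a sample with a uniform label.
Hence the training set has mutual information at most $M\lambda^2$ with $\xi$.
By Lemma \ref{lem:info}, the mean risk of $\hat h$ is at least $1/2-(\lambda/2)\sqrt{2M\lambda^2/D}\ge1/2-\lambda/480$.
Thus, some $\xi$ gives expected excess risk at least $\lambda/480$.

For the last assertion, apply this to empirical risk minimization with an arbitrarily small optimization error.
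Its expected excess risk is at most its expected generalization gap plus that error.
\end{proof}

For $2\le K\le\tau^{\mathcal{O}(1)}$, the logarithmic factors in Theorem \ref{thm:upper} are $R_K(\tau)^{o(1)}$.
Hence Theorems \ref{thm:upper} and \ref{thm:lower} show that the worst-case sample complexity for expected excess risk $\varepsilon<c_0$ is $\tau R_K(\tau)^{1+o(1)}/\varepsilon^2$.

\section{Number of trainable parameters}
We say that a random circuit \emph{$\varepsilon$-reproduces} $U$ if its averaged channel is within $\varepsilon$ of the channel of $U$ in the diamond norm, for every $x$.
All averaged predictions then agree to within $\varepsilon$.
The random circuit must use the same generators and fixed gates, but its angles are unrestricted.

\begin{theorem}\label{thm:param}
Let $K\ge2$, $\tau\ge1$ and $0<\varepsilon\le1$.
\begin{enumerate}
\item[(a)] For every generator set, each circuit in Eq.~(\ref{eq:model}) is $\varepsilon$-reproduced by a random circuit whose number $N_t$ of trainable gates satisfies
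\[
 \E N_t\le C_\eta\,\tau R(\tau/\varepsilon)^{1+\eta}\left(\log_2\frac{2\tau}{\varepsilon}\right)^{C_\eta}.
\]
\item[(b)] If $\varepsilon\le10^{-3}$ and $\tau/\varepsilon\ge C_\eta$, there are $K$ generators and a word of angle at most $\tau$ for which every $\varepsilon$-reproducing random word satisfies
\[
 \E N_t\ge\tau R_K(\tau/\varepsilon)^{1-\eta}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Cut the circuit into $T$ words as in Theorem \ref{thm:upper}.
Apply Lemma \ref{lem:short} with $\tau/\varepsilon$ in place of $\tau$, and put $R=R(\tau/\varepsilon)$ and $\varrho=\varrho(\tau/\varepsilon)$.
The eigenvalues of $\ad_{X_k}$ lie in $i[-2,2]$.
The Fourier series of the triangle wave, as in Boas's proof of Bernstein's inequality \cite{boas1954}, therefore gives
\[
 [X_k,Y]=2\sum_{p\in\mathbb{Z}}\frac{4(-1)^p}{\pi^2(2p+1)^2}\,e^{t_pX_k}Ye^{-t_pX_k},\qquad t_p=\frac{(2p+1)\pi}4.
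\]
The weights $4/(\pi^2(2p+1)^2)$ sum to one.
Draw $w$ with probability $2^{|w|-1}|a_w|/\varrho$, and sample this formula once for each commutator in $[X_w]$.
We obtain $E=\varrho\,\E A$, where $A$ is zero or a signed conjugate of a generator.
The word $e^{sA}$ has at most $2|w|-1$ gates, and hence at most one gate on average.

Replace $e^E$ by a product of $S=\lceil16RT/\tau\rceil$ independent copies of $e^{\varrho A/S}$.
Since $\|\E e^{\varrho A/S}-e^{E/S}\|\le(\varrho/S)^2$, the whole random circuit satisfies
\[
 \|\E\hat U-U\|\le T\varrho^2/S\le\varepsilon/4.
\]
Let $\psi$ be a unit vector, possibly including a reference system, and put $\Delta=(\hat U-U)\psi$.
By unitarity, $\E\|\Delta\|^2\le\varepsilon/2$.
The two output states thus differ in trace norm by at most $2\|\E\Delta\|+\E\|\Delta\|^2\le\varepsilon$.
Finally, $\E N_t\le T(Q(\tau/\varepsilon)+S)$.

(b) Put $\varepsilon_0=10^{-3}$, $r=\lfloor\varepsilon_0/\varepsilon\rfloor$ and $\tau'=r\tau$.
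Since $R_K(\tau')=\tau'$ for $K\ge\tau'$, we may use at most $2\tau'$ generators and set the others to zero.
Take the $D$ inputs of Proposition \ref{prop:fit} for $\tau'$ and $\eta/2$.
Round the eigenvalues of the generators toward zero to multiples of $1/P$, where $P=\lceil2\tau'/\varepsilon_0\rceil$.
This changes each function in $\mathcal{H}_{\tau'}$ by at most $\varepsilon_0$, and it makes every gate $2\pi P$-periodic in its angle.

Suppose that every word of angle at most $\tau$ can be $\varepsilon$-reproduced with at most $N_*=\tau R_K(\tau/\varepsilon)^{1-\eta}$ gates on average.
By concatenation, every word of angle at most $\tau'$ can be $\varepsilon_0$-reproduced with at most $rN_*$ gates on average.
Reduce the angles modulo $2\pi P$ and round them to multiples of $\varepsilon_0/(2rN_*)$.
This changes the averaged predictions by at most $\varepsilon_0$.
The result is a random string of mean length at most $rN_*$ over an alphabet of size polynomial in $\tau'$.
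Its entropy is therefore $\mathcal{O}(rN_*\ln\tau')$, also when the word is chosen as a function of the signs $\xi$.
Lemma \ref{lem:info} gives
\[
 \left(\frac1{120}-3\varepsilon_0\right)^2
 \le\mathcal{O}\left(\frac{rN_*\ln\tau'}{D}\right)
 \le\mathcal{O}\left(\frac{\ln\tau'}{R_K(\tau')^{\eta/2}}\right),
\]
where we used $R_K(\tau/\varepsilon)\le2000R_K(\tau')$.
This is false for large $\tau/\varepsilon$.
\end{proof}

\section{Discussion}
In this section, we consider what the bounds imply for the choice of a model.

Taking $q=J$ in Eq.~(\ref{eq:rate}) gives $R(\tau)\le2d_J$.
Thus, only commutators of length $\mathcal{O}(\log\tau)$ are needed to bound the generalization gap.
If the DLA has polynomial growth, then $\tau\,{\rm polylog}(\tau)$ samples suffice for a small constant gap, whatever the value of $\dim(\mathfrak{g})$.

The transverse field Ising chain considered in \cite{ohno2025} is an example.
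Its generators are $\sum_i\sigma_i^z\sigma_{i+1}^z$ and $\sum_i\sigma_i^x$, which we divide by their norms.
Under the Jordan--Wigner transformation, a commutator of length $j$ is, in each parity sector, a quadratic form in Majorana operators.
Its matrix has bandwidth $\mathcal{O}(j)$ and is $2$-periodic except within distance $\mathcal{O}(j)$ of the boundary.
Hence $d_j=\mathcal{O}(j^2)$ for both open and closed chains, uniformly in the number of qubits.
Theorem \ref{thm:upper} gives the same bound $\tilde{\mathcal{O}}(\sqrt{\tau/M})$ for both, although their DLA dimensions are quadratic and linear in the number of qubits, respectively.
The system size enters only through the normalization in $\tau$.

For arbitrary generators, a constraint on $\|\theta\|_1$ controls generalization at every depth.
The number of gates needed to reproduce the model and the number of samples needed to learn it follow the same worst-case law.
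In this sense, $\tau R_K(\tau)$ is the effective number of trainable parameters.

\section{Conclusion}
This study bounded the generalization gap of quantum neural networks in terms of the total angle and the growth of the DLA (Theorem \ref{thm:upper}).
For worst-case generators and $2\le K\le\tau^{\mathcal{O}(1)}$, the bound is optimal up to a factor $R_K(\tau)^{o(1)}$ (Theorem \ref{thm:lower}).
The same function gives the worst-case number of trainable parameters of a reproducing random circuit (Theorem \ref{thm:param}).

The lower bounds concern specially chosen generators and data.
We do not claim that Theorem \ref{thm:upper} is tight for each DLA, and it cannot be tight for a fixed system without fixed gates as $\tau\to\infty$.
It remains open whether the factor $R_K^{o(1)}$ can be made polylogarithmic, and what the corresponding law is for geometrically local generators.

\begin{thebibliography}{99}
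\bibitem{bartlett1998} P.~L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. \emph{IEEE Trans. Inf. Theory}, 44:525, 1998.
\bibitem{berry2020} D.~W. Berry, A.~M. Childs, Y.~Su, X.~Wang, and N.~Wiebe. Time-dependent Hamiltonian simulation with $L^1$-norm scaling. \emph{Quantum}, 4:254, 2020.
\bibitem{boas1954} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{campbell2019} E.~Campbell. Random compiler for fast Hamiltonian simulation. \emph{Phys. Rev. Lett.}, 123:070503, 2019.
\bibitem{caro2022} M.~C. Caro et al. Generalization in quantum machine learning from few training data. \emph{Nat. Commun.}, 13:4919, 2022.
\bibitem{cho2024} C.-H. Cho, D.~W. Berry, and M.-H. Hsieh. Doubling the order of approximation via the randomized product formula. \emph{Phys. Rev. A}, 109:062431, 2024.
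\bibitem{daniely2019} A.~Daniely and E.~Granot. Generalization bounds for neural networks via approximate description length. In \emph{NeurIPS}, 2019.
\bibitem{dawson2006} C.~M. Dawson and M.~A. Nielsen. The Solovay--Kitaev algorithm. \emph{Quantum Inf. Comput.}, 6:81, 2006.
\bibitem{du2022} Y.~Du, Z.~Tu, X.~Yuan, and D.~Tao. Efficient measure for the expressivity of variational quantum algorithms. \emph{Phys. Rev. Lett.}, 128:080506, 2022.
\bibitem{ferrucci2026} E.~Ferrucci, O.~Perr\'ee, and T.~Lyons. Concise $(\varepsilon,r)$-representations of a path. arXiv:2607.26281, 2026.
\bibitem{hanson2024} J.~Hanson and M.~Raginsky. Rademacher complexity of neural ODEs via Chen--Fliess series. arXiv:2401.16655, 2024.
\bibitem{larocca2023} M.~Larocca, N.~Ju, D.~Garc\'ia-Mart\'in, P.~J. Coles, and M.~Cerezo. Theory of overparametrization in quantum neural networks. \emph{Nat. Comput. Sci.}, 3:542, 2023.
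\bibitem{lloyd1995} S.~Lloyd. Almost any quantum logic gate is universal. \emph{Phys. Rev. Lett.}, 75:346, 1995.
\bibitem{mackay2026} H.~Mackay, D.~Kim, T.~Van~Vu, and T.~Kuwahara. Optimal low-rank compression of quantum dynamics. arXiv:2609.27497, 2026.
\bibitem{mohri2018} M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, 2nd edition, 2018.
\bibitem{ohno2025} H.~Ohno. Generalization analysis of quantum neural networks using dynamical Lie algebras. arXiv:2504.09771, 2025.
\bibitem{ohno2026} H.~Ohno. Rademacher complexity bounds for parameterized quantum circuits generated by Pauli strings. arXiv:2605.29546, 2026.
\bibitem{perez2020} A.~P\'erez-Salinas, A.~Cervera-Lierta, E.~Gil-Fuster, and J.~I. Latorre. Data re-uploading for a universal quantum classifier. \emph{Quantum}, 4:226, 2020.
\bibitem{pisier1981} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
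\bibitem{poulin2011} D.~Poulin, A.~Qarry, R.~Somma, and F.~Verstraete. Quantum simulation of time-dependent Hamiltonians and the convenient illusion of Hilbert space. \emph{Phys. Rev. Lett.}, 106:170501, 2011.
\bibitem{ragone2024} M.~Ragone et al. A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits. \emph{Nat. Commun.}, 15:7172, 2024.
\bibitem{reutenauer1993} C.~Reutenauer. \emph{Free Lie Algebras}. Oxford University Press, 1993.
\bibitem{suzuki1990} M.~Suzuki. Fractal decomposition of exponential operators with applications to many-body theories and Monte Carlo simulations. \emph{Phys. Lett. A}, 146:319, 1990.
\bibitem{xu2017} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In \emph{NeurIPS}, 2017.
\bibitem{yoshida1990} H.~Yoshida. Construction of higher order symplectic integrators. \emph{Phys. Lett. A}, 150:262, 1990.
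\bibitem{zlokapa2026} A.~Zlokapa, R.~R. Allen, and A.~W. Harrow. Optimal lower bounds for Hamiltonian simulation. arXiv:2607.19852, 2026.
\end{thebibliography}

\end{document}
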